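\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\T}{^\top}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
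\newcommand{\bW}{\mathbf{W}}
\newcommand{\kd}{\mathbf{k}_{\mathrm{d}}}

\title{\textbf{Compatibility of Control Barrier Functions for Box-Constrained Outputs with Vector Relative Degree: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Box constraints on the output of a square control affine system with unbounded inputs can be encoded by pairs of exponential control barrier functions, each pair sharing its gains. Cohen, Lavretsky, and Ames proved that these constraints are compatible when the output has a vector relative degree. They also proved that, for a locally Lipschitz nominal controller and cost weight, the associated quadratic program gives a locally Lipschitz controller that is safe while solutions exist, and that one choice of weight gives a closed-form primal-dual solution. We give a short, self-contained proof of all of these statements. When the constraint slacks are used as decision variables, the feasible set is a box that does not depend on the state. The signs of the cost gradient at a minimizer then yield uniqueness, Lipschitz continuity, and the multipliers, with no appeal to Farkas' lemma or parametric optimization theory. Apart from the closed form, the argument extends to nonempty compact polytopes when all outputs share one relative degree and all constraints share their gains.
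\end{abstract}

\section{Introduction}
A control barrier function (CBF) turns a state constraint into an affine inequality on the input \cite{Ames}. A \emph{safety filter} then solves a quadratic program (QP) for the admissible input nearest to a nominal one. With several CBFs, the inequalities may have no common solution, and even a feasible QP may define a controller that is not Lipschitz continuous \cite{Mestres}.

Cohen, Lavretsky, and Ames \cite{CLA} resolved both issues for box constraints on an output with a vector relative degree, for systems with as many unbounded inputs as outputs. Their main result has four parts: i) compatibility \cite[Lem.~2]{CLA}, proved with a Farkas-type criterion; ii) local Lipschitz continuity \cite[Lem.~3]{CLA}, proved by studying active sets and invoking a theorem of Hager \cite{Hager}; iii) safety \cite[Thm.~2]{CLA}, deduced from \cite{Nguyen}; and iv) a primal-dual formula for a particular weight \cite[Thm.~3]{CLA}, checked case by case against the Karush--Kuhn--Tucker (KKT) conditions.

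In this paper, we prove all four parts from one change of variables. The slacks of the two constraints on each output have a constant sum, so the vector of lower slacks ranges over a \emph{fixed} box. At a minimizer over a box, a positive partial derivative places its coordinate at the lower end, and a negative one places it at the upper end. This sign rule, used at two states, gives uniqueness and Lipschitz continuity. Used at one state, it gives the multipliers. Beyond calculus and linear algebra, we need only existence, uniqueness, and continuation of solutions of differential equations. Our hypotheses are those of \cite{CLA}, including the local Lipschitz continuity of the data used in its proofs. Safety is stated there for all $t\geq0$, which presupposes that solutions exist for all time. We state it on the interval of existence, and show by example that this interval can be finite.

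The ingredients have clear precedents. Interval tests for compatibility appear in Xu's work on single-input systems \cite{Xu}, and constant-sum pairs of barriers in that of Kim, Diagne, and Krsti\'c \cite{Kim}. For linear systems, Menner and Lavretsky write the constraints as constant bounds on a modified output and use this to study boundedness \cite[Eq.~(20)]{Menner}. Closest to our work, Mousavi, Cohen, Mestres, and Ames \cite[Thms.~2 and~6]{Mousavi} reduce the QP to one over a state-dependent box. This gives short proofs of i) and of the primal half of iv), valid pointwise for nonlinear systems, and our proof of i) is essentially theirs. Their Lipschitz conclusion \cite[Cor.~7]{Mousavi} comes from a saturation formula, and so requires a weight that decouples the constraints. For general weights, the only earlier proof of ii) that we know of rests on \cite{Hager}.

The estimate with which we replace Hager's theorem is classical for variational inequalities on a fixed convex set (see \cite{Dafermos} for the general sensitivity theory). It was applied in \cite[Lem.~5]{Albustami} to filters with soft CBF constraints, whose feasible set is the actuator box. Our contribution is to observe that the hard constraints of \cite{CLA} also reduce to a fixed set, for every weight, and that one sign rule then supplies both this estimate and the primal-dual formula.

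Sec.~\ref{sec:prelim} fixes the setting and Sec.~\ref{sec:main} contains the proof. Sec.~\ref{sec:poly} adapts it to polytopes, Sec.~\ref{sec:examples} gives two examples, and Sec.~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Write $L_{\bff}h=\frac{\partial h}{\partial\bx}\bff$ for the Lie derivative and $L_{\bff}^j$ for its iterates, so that $p(L_{\bff})h$ is defined for any polynomial $p$. Smooth functions have as many continuous derivatives as the argument uses. For symmetric positive definite $\bG$, put $\|\bu\|_{\bG}^2=\bu\T\bG\bu$. Let $a^+=\max\{0,a\}$. On vectors, this operation and inequalities act componentwise.

\subsection{Safety-Critical Control}
We study the system:
\begin{equation}\label{eq:system}
    \dot{\bx}=\bff(\bx)+\bg(\bx)\bu,\qquad \bx\in\R^n,\quad\bu\in\R^m,
\end{equation}
with $\bff$ and $\bg$ smooth. Under a locally Lipschitz feedback on an open set $\mc{E}$, each initial state in $\mc{E}$ has a unique maximal solution $\bx:[0,T)\to\mc{E}$, and $T=\infty$ if this solution stays in a compact subset of $\mc{E}$ \cite[Sec.~3.1]{Khalil}. A set is \emph{forward invariant} if every solution starting in it remains there on $[0,T)$.

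Exponential CBFs (ECBFs) \cite{Nguyen} are built as follows. Let $h:\R^n\to\R$ be smooth with $L_{\bg}L_{\bff}^jh=\bzero$ on $\mc{E}$ for $0\leq j\leq r-2$, and choose a polynomial with negative real roots:
\begin{equation}\label{eq:poly}
    p(\xi)=\prod_{j=1}^r(\xi-\nu_j)=\xi^r+\alpha_r\xi^{r-1}+\dots+\alpha_1.
\end{equation}
In particular, $\alpha_1>0$. Define $\psi_0=h$ and:
\begin{align}
    \psi_j&=(L_{\bff}-\nu_j)\psi_{j-1},\qquad 1\leq j<r,\nonumber\\
    \psi_r(\bx,\bu)&=p(L_{\bff})h(\bx)+L_{\bg}L_{\bff}^{r-1}h(\bx)\bu.\label{eq:psi}
\end{align}
The \emph{ECBF constraint} is $\psi_r(\bx,\bu)\geq0$, and we call $\psi_r$ its \emph{slack}. For $j<r$, the function $\psi_j$ is $L_{\bff}^jh$ plus a constant-coefficient combination of lower Lie derivatives, so $L_{\bg}\psi_j=L_{\bg}L_{\bff}^jh$ on $\mc{E}$. Along solutions of \eqref{eq:system} in $\mc{E}$, we therefore have:
\begin{equation}\label{eq:chain}
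    \dot{\psi}_{j-1}-\nu_j\psi_{j-1}=\psi_j,\qquad 1\leq j\leq r.
\end{equation}
Several constraints are \emph{compatible} at $\bx$ if a single input satisfies all of them.

\subsection{Outputs and Relative Degree}
\begin{definition}[\cite{Isidori}]
A smooth output $\by:\R^n\to\R^m$ has \emph{vector relative degree} $(r_1,\dots,r_m)$ on $\mc{E}$ if two conditions hold throughout $\mc{E}$. First, $L_{\bg}L_{\bff}^jy_i=\bzero$ for all $i$ and $0\leq j\leq r_i-2$. Second, the \emph{decoupling matrix} $\bB(\bx)\in\R^{m\times m}$, with rows $\bb_i(\bx)\T=L_{\bg}L_{\bff}^{r_i-1}y_i(\bx)$, is invertible.
\end{definition}

\section{Multiple ECBFs in Slack Coordinates}\label{sec:main}
We wish to enforce $\ul{\by}\leq\by(\bx)\leq\ol{\by}$. For each $i\in\{1,\dots,m\}$, apply \eqref{eq:psi} to both:
\begin{equation*}
    \ul{h}_i=y_i-\ul{y}_i,\qquad \ol{h}_i=\ol{y}_i-y_i,
\end{equation*}
using one polynomial $p_i$ as in \eqref{eq:poly}, of degree $r_i$ and with constant term $\alpha_1^i$. Call the resulting functions $\ul{\psi}^i_j$ and $\ol{\psi}^i_j$. The safe set is the closed set:\footnote{The definition in \cite{CLA} also lists the level $j=r_i$. Those inequalities involve the input, and under the filter they hold on all of $\mc{E}$, so the set is the same.}
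\begin{equation*}
    \mc{S}=\bigcap_{i=1}^m\bigcap_{j=0}^{r_i-1}\big\{\bx\,:\,\ul{\psi}^i_j(\bx)\geq0,\ \ol{\psi}^i_j(\bx)\geq0\big\},
\end{equation*}
and the safety filter of \cite{CLA} is:
\begin{equation}\label{eq:qp}
\begin{aligned}
    \min_{\bu\in\R^m}\quad&\tfrac12\|\bu-\kd(\bx)\|^2_{\bG(\bx)}\\
    \mathrm{s.t.}\quad&\ul{\psi}^i_{r_i}(\bx,\bu)\geq0,\quad\ol{\psi}^i_{r_i}(\bx,\bu)\geq0,\quad\forall i.
\end{aligned}
\end{equation}

\begin{assumption}\label{as:main}
The output has vector relative degree $(r_1,\dots,r_m)$ on an open set $\mc{E}\supset\mc{S}$, and $\ul{y}_i<\ol{y}_i$ for every $i$. The nominal controller $\kd$ and the symmetric positive definite weight $\bG$ are locally Lipschitz on $\mc{E}$.
\end{assumption}

Put $\delta_i=\alpha_1^i(\ol{y}_i-\ul{y}_i)>0$. As in \cite{CLA}, denote the slacks at the nominal input by:
\begin{equation*}
\begin{aligned}
    \ul{\omega}_i&=p_i(L_{\bff})y_i+\bb_i\T\kd-\alpha_1^i\ul{y}_i,\\
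    \ol{\omega}_i&=\alpha_1^i\ol{y}_i-p_i(L_{\bff})y_i-\bb_i\T\kd=\delta_i-\ul{\omega}_i.
\end{aligned}
\end{equation*}
The first lemma moves all dependence on the state from the constraints into the cost.

\begin{lemma}\label{lem:box}
Under Assumption~\ref{as:main}, for each $\bx\in\mc{E}$ the invertible substitution:
\begin{equation}\label{eq:sub}
    \bu=\kd(\bx)+\bB(\bx)^{-1}\big(\bs-\ul{\bm{\omega}}(\bx)\big)
\end{equation}
turns \eqref{eq:qp} into:
\begin{equation}\label{eq:box}
    \min_{\bs\in\R^m}\ \tfrac12\|\bs-\ul{\bm{\omega}}(\bx)\|^2_{\bW(\bx)}\quad\mathrm{s.t.}\quad\bs\geq\bzero,\ \ \bm{\delta}-\bs\geq\bzero,
\end{equation}
where $\bW=\bB^{-\top}\bG\bB^{-1}$. In particular, the constraints of \eqref{eq:qp} are compatible throughout $\mc{E}$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, the $i$th lower slack is $\ul{\omega}_i+\bb_i\T(\bu-\kd)=s_i$, and the $i$th upper slack is $\ol{\omega}_i-\bb_i\T(\bu-\kd)=\delta_i-s_i$. Inserting \eqref{eq:sub} in the cost gives \eqref{eq:box}, where $\bs=\bzero$ is feasible.
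\end{proof}

The feasible set $\mc{K}=\prod_i[0,\delta_i]$ of \eqref{eq:box} is the same at every state. A minimizer at one state is thus a competitor at any other, which is all that the next proof needs.

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{as:main}, \eqref{eq:qp} has exactly one minimizer $\bu^*(\bx)$ at each $\bx\in\mc{E}$, and $\bu^*$ is locally Lipschitz on $\mc{E}$.
\end{lemma}

\begin{proof}
Since $\mc{K}$ is compact, \eqref{eq:box} has a minimizer. The gradient of its cost is $\bF(\bx,\bs)=\bW(\bx)(\bs-\ul{\bm{\omega}}(\bx))$. Every minimizer $\bs$ obeys the \emph{sign rule}:
\begin{equation}\label{eq:sign}
\begin{aligned}
    F_i(\bx,\bs)>0&\implies s_i=0,\\
    F_i(\bx,\bs)<0&\implies s_i=\delta_i,
\end{aligned}
\end{equation}
as otherwise a small feasible change of $s_i$ would lower the cost.

Fix a closed ball $\mc{U}\subset\mc{E}$. By compactness, there are $\sigma,\ell>0$ such that $\bW\succeq\sigma\mathbf{I}$ on $\mc{U}$ and $\bF$ is $\ell$-Lipschitz on $\mc{U}\times\mc{K}$. Let $\bs,\bs'$ be minimizers at $\bx,\bx'\in\mc{U}$ and put $\bd=\bs-\bs'$. Applying \eqref{eq:sign} term by term gives:
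\begin{equation}\label{eq:vi}
    \bF(\bx,\bs)\T\bd\leq0\leq\bF(\bx',\bs')\T\bd.
\end{equation}
Since $\bW(\bx)\bd=\bF(\bx,\bs)-\bF(\bx,\bs')$, it follows that:
\begin{equation*}
\begin{aligned}
    \sigma\|\bd\|^2&\leq\big(\bF(\bx,\bs)-\bF(\bx,\bs')\big)\T\bd\\
    &\leq\big(\bF(\bx',\bs')-\bF(\bx,\bs')\big)\T\bd\leq\ell\|\bx-\bx'\|\|\bd\|.
\end{aligned}
\end{equation*}
Thus $\|\bs-\bs'\|\leq(\ell/\sigma)\|\bx-\bx'\|$. The minimizer of \eqref{eq:box} is therefore unique (take $\bx'=\bx$) and locally Lipschitz, and \eqref{eq:sub} passes both properties to $\bu^*$.
\end{proof}

Closed-loop solutions are now well defined. Safety follows by the usual ECBF argument \cite{Nguyen}, which we give in full.

\begin{theorem}\label{thm:safe}
Under Assumption~\ref{as:main}, $\mc{S}$ is forward invariant for \eqref{eq:system} with $\bu=\bu^*(\bx)$. In particular, the maximal solution from any $\bx_0\in\mc{S}$ satisfies:
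\begin{equation*}
    \ul{\by}\leq\by(\bx(t))\leq\ol{\by},\qquad\forall t\in[0,T).
\end{equation*}
If this solution is bounded, as it is when $\mc{S}$ is compact, then $T=\infty$.
\end{theorem}

\begin{proof}
Evaluate any of the $2m$ chains $\psi_0,\dots,\psi_r$ along the solution. The filter enforces $\psi_r\geq0$. If $\psi_j\geq0$ on $[0,T)$ for some $j\geq1$, then \eqref{eq:chain} gives:
\begin{equation*}
    \tfrac{\mathrm{d}}{\mathrm{d}t}\big(e^{-\nu_jt}\psi_{j-1}\big)=e^{-\nu_jt}\psi_j\geq0.
\end{equation*}
As $\psi_{j-1}(\bx_0)\geq0$, we get $\psi_{j-1}\geq0$ on $[0,T)$. Downward induction yields $\bx(t)\in\mc{S}$, and the level $j=0$ gives the output bounds. Finally, a bounded solution in the closed set $\mc{S}$ stays in a compact subset of $\mc{E}$, so $T=\infty$.
\end{proof}

It remains to find the primal-dual solution, that is, the minimizer together with its KKT multipliers $\ul{\lambda}_i,\ol{\lambda}_i$ for the lower and upper constraints. These can be read off from the sign rule.

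\begin{theorem}\label{thm:formula}
Under Assumption~\ref{as:main} and with $\bG=\bB\T\bB$, the unique primal-dual solution of \eqref{eq:qp} at each $\bx\in\mc{E}$ is:
\begin{equation}\label{eq:formula}
\begin{gathered}
    \bu^*=\kd+\sum_{i=1}^m\big(\ul{\lambda}^*_i-\ol{\lambda}^*_i\big)\bG^{-1}\bb_i,\\
    \ul{\lambda}^*_i=\max\{0,-\ul{\omega}_i\},\qquad\ol{\lambda}^*_i=\max\{0,-\ol{\omega}_i\}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
The invertible affine substitution \eqref{eq:sub} preserves the values of the cost and of every slack, so \eqref{eq:qp} and \eqref{eq:box} have the same multipliers. Let $\bs$ minimize \eqref{eq:box} and put $\bm{\mu}=\bF(\bx,\bs)$. By definition, the multipliers are the nonnegative solutions of:
\begin{equation*}
    \ul{\lambda}_i-\ol{\lambda}_i=\mu_i,\qquad\ul{\lambda}_is_i=0=\ol{\lambda}_i(\delta_i-s_i).
\end{equation*}
By \eqref{eq:sign}, $\ul{\lambda}_i=\mu_i^+$ and $\ol{\lambda}_i=(-\mu_i)^+$ is such a solution. It is the only one, because $\delta_i>0$ forces one of $\ul{\lambda}_i,\ol{\lambda}_i$ to vanish.

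Now $\bG=\bB\T\bB$ gives $\bW=\mathbf{I}$, so that:
\begin{equation*}
    \mu_i=s_i-\ul{\omega}_i\geq-\ul{\omega}_i,\qquad-\mu_i=(\delta_i-s_i)-\ol{\omega}_i\geq-\ol{\omega}_i.
\end{equation*}
By \eqref{eq:sign}, each inequality is an equality whenever its left side is positive. Hence $\mu_i^+=(-\ul{\omega}_i)^+$ and $(-\mu_i)^+=(-\ol{\omega}_i)^+$. Lastly, \eqref{eq:sub} reads $\bu^*=\kd+\bB^{-1}\bm{\mu}$, and $\bB^{-1}=\bG^{-1}\bB\T$ has columns $\bG^{-1}\bb_i$.
\end{proof}

This completes the proof of parts i)--iv). Lemma~\ref{lem:box} and Theorem~\ref{thm:formula} concern one state at a time, so they hold without any regularity of $\kd$ and $\bG$: replace both by their values at that state. The roots of $p_i$ matter only for $\mc{S}$ and Theorem~\ref{thm:safe}, since the other proofs use just $\alpha_1^i>0$.

\section{Polytopic Output Constraints}\label{sec:poly}
The proof of Lemma~\ref{lem:lip} does not use linear independence of the active constraints, which is the hypothesis verified in \cite{CLA} in order to apply \cite{Hager}. It therefore extends to sets where that hypothesis can fail, such as an octahedron, which has four facets through each vertex in $\R^3$. The price is a common relative degree and common gains.

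\begin{proposition}
Let $\by$ have vector relative degree $(r,\dots,r)$ on an open set $\mc{E}$, with $\kd$ and $\bG$ as in Assumption~\ref{as:main}. Suppose that:
\begin{equation*}
    \mc{Y}=\{\bv\in\R^m\,:\,c_k+\bq_k\T\bv\geq0,\ 1\leq k\leq N\}
\end{equation*}
is nonempty and compact. In \eqref{eq:qp}, use the ECBF constraints of $h_k=c_k+\bq_k\T\by$, all built from one polynomial \eqref{eq:poly}. Then the constraints are compatible on $\mc{E}$, and the minimizer is unique and locally Lipschitz. The subset of $\mc{E}$ where $\psi_0,\dots,\psi_{r-1}\geq0$ for every $h_k$ is forward invariant in closed loop.
\end{proposition}

\begin{proof}
Take $\bv=\alpha_1^{-1}\big(p(L_{\bff})\by+\bB\bu\big)$ as the decision variable. The $k$th slack is $\alpha_1(c_k+\bq_k\T\bv)$, so the feasible set is $\mc{Y}$ at every state. The cost is $\frac12\|\bv-\bv_{\mathrm{d}}(\bx)\|^2_{\alpha_1^2\bW(\bx)}$, where $\bv_{\mathrm{d}}$ is the value of $\bv$ at $\bu=\kd$. For minimizers at two states, \eqref{eq:vi} follows by differentiating each cost along the segment joining them, which lies in $\mc{Y}$. The rest of the proof of Lemma~\ref{lem:lip}, and the induction in Theorem~\ref{thm:safe}, apply unchanged.
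\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Planar Drone}
The height and orientation of the drone in \cite[Sec.~V-A]{CLA} obey $\ddot z=u_1\cos\theta-g$ and $\ddot\theta=u_2$. Take $\by=(z,\theta)$, $\mc{E}=\{|\theta|<\frac\pi2\}$, orientation bounds inside $(-\frac\pi2,\frac\pi2)$, and $p_i(\xi)=(\xi+1)^2$. The slack coordinates are:
\begin{equation*}
\begin{aligned}
    s_1&=u_1\cos\theta-g+2\dot z+z-z_{\min},\\
    s_2&=u_2+2\dot\theta+\theta-\theta_{\min}.
\end{aligned}
\end{equation*}
The admissible inputs form a rectangle that moves and stretches with the state. In contrast, $\bs$ always ranges over $[0,z_{\max}-z_{\min}]\times[0,\theta_{\max}-\theta_{\min}]$, and \eqref{eq:formula} clips the nominal slacks to these intervals.

\subsection{Finite Escape Time}
Let $\dot x_1=u$, $\dot x_2=x_2^2$, and $y=x_1$, with bounds $\pm1$, $p_1(\xi)=\xi+1$, $\kd=0$, and $\bG=1$. Assumption~\ref{as:main} holds with $\mc{E}=\R^2$ and $\mc{S}=[-1,1]\times\R$. From $\bx_0=(0,1)$, we have $x_2(t)=1/(1-t)$ whatever the input, and the closed-loop solution has $T=1$. The phrase ``for all $t\geq0$'' in \cite[Thm.~2]{CLA} must therefore be read on the interval of existence, or with forward completeness understood. Theorem~\ref{thm:safe} covers both readings.

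\section{Conclusions}\label{sec:conclusions}
For box constraints on a square system with a vector relative degree and unbounded inputs, the filter of \cite{CLA} is a weighted projection onto a fixed box. This gives compatibility at once, and the sign rule \eqref{eq:sign} gives both the Lipschitz estimate for locally Lipschitz data and the primal-dual formula for $\bG=\bB\T\bB$. Input bounds, or different gains for the two sides of a constraint, generally make the feasible set in slack coordinates depend on the state, and the present argument does not cover them.

\end{document}
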